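# Jaeckel's Estimator with Optimal Non-Monotone Scores in Proportional Dimension: Non-Normal I.I.D. Designs and Fixed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with $N$ observations and $q$ regressors, where $q/N\to\kappa\in(0,1)$. The design entries are iid with a finite fourth moment. The errors are any numbers, independent of the design, whose empirical distribution tends to a law $F$ having a density. No moment, symmetry or unimodality condition is placed on $F$. For all but countably many $\kappa$ we give a score function, in general non-monotone, for which the unconstrained global minimizer of Jaeckel's dispersion is asymptotically normal and attains the local minimax error exactly. The limiting error is unchanged if an adversary alters $o(N)$ responses. For unaltered data, an adaptive version attains the same error without knowing $F$.

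## LIST OF SYMBOLS AND NOTATION

For $x\in R^n$, $|x|$ is the Euclidean norm, $\|x\|_n=|x|/\sqrt n$, and $x_{(1)}\le\dots\le x_{(n)}$ are the ordered coordinates. $\|J\|$ is the norm in $L^2(0,1)$ and $\|C\|$ is the operator norm. A *normal matrix* has iid $N(0,1)$ entries. The symbols $\xi,\xi',\xi_0$ denote standard normal variables or vectors, independent of everything else.

For a distribution $G$, $G_s$ is its convolution with $N(0,s^2)$. If $G$ has density $g$, then $h(G)$ is its entropy, $I(G)$ is its Fisher information, and $\varphi[G]=-(g'/g)\circ G^{-1}$.

"W.h.p." means with probability tending to one as $N\to\infty$. Limits of random quantities are in probability unless stated otherwise. $K$ is a constant, independent of $N$, which may change from line to line.

## CHAPTER 1. INTRODUCTION

### 1.1 Description of the Problem

The model is
$$Y_i=c_i^T\beta_0+e_i,\qquad i=1,\dots,N,\tag{1.1}$$
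or $Y=C\beta_0+e$, with $\beta_0\in R^q$. An intercept is absorbed into the errors. Jaeckel [12] estimates $\beta_0$ by minimizing a weighted sum of the ordered residuals.

The report [1] proves that with one regressor and symmetric unimodal errors, this estimator remains consistent for certain non-monotone weights. It also gives a counterexample when unimodality is dropped. It closes by asking for asymptotic normality, for the conditions really needed on the errors, and for an efficient adaptive estimator using non-monotone scores.

We pursue these aims when $q$ is a fixed fraction of $N$, a situation raised by Huber [11]. A typical case is an experiment in which $q$ two-level factors are assigned by coin tossing to $N$ units whose effects $e_i$ are fixed unknown numbers. No estimator is then consistent, so there is no shrinking neighborhood in which to expand. Since the dispersion is not convex, one must exclude competing minima throughout $R^q$.

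### 1.2 Techniques for Regression with Many Parameters

For fixed $q$, efficient adaptive estimators go back to Bickel [7]. For non-monotone rank scores, Tu, Wu, Zhang and Zhou [20] prove asymptotic normality of a stationary point of the dispersion. They assume smooth errors and, up to logarithms, $q^3=o(N)$.

For $q/N\to\kappa$, Bean, Bickel, El Karoui and Yu [6] found the best convex M estimator for strongly unimodal errors. The idea of smoothing $F$ by a normal law before taking its score is theirs. Barbier, Krzakala, Macris, Miolane and Zdeborová [5] determined the Bayes error. Advani and Ganguli [2] and Aubin et al. [3] constructed losses, possibly non-convex, whose fixed point equations agree with those of the Bayes estimator. For a non-convex loss that agreement does not locate the global minimum. In the related problem of choosing a penalty, Celentano and Montanari [8] showed that convex procedures generally miss the Bayes error.

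Vilucchio et al. [21] identify global minima of non-convex criteria for normal designs under a stability condition; see also [13] and [15]. Montanari and Saeed [14] transfer minimum values from normal to other designs. With iid entries, their transfer requires the minimization to be confined to vectors having no large coordinate. Our theorem needs no normal design, no stability condition and no constraint on $\beta$.

### 1.3 Jaeckel's Estimator

A *score function* is any $J\in L^2(0,1)$ with integral zero. Put $w(u)=-\int_0^uJ$. The dispersion of a distribution $G$ with finite variance is
$$D_J(G)=\int_0^1J(u)G^{-1}(u)\,du=\int w(G(x))\,dx .$$
For $z\in R^n$ we apply this to the empirical distribution of $z$:
$$D_J(z)=\sum_{i=1}^n z_{(i)}\int_{(i-1)/n}^{i/n}J=\sum_{i=1}^{n-1}w(i/n)\,(z_{(i+1)}-z_{(i)}).\tag{1.2}$$
Jaeckel's estimator minimizes $D_J(Y-C\beta)$. Since sorting is a contraction,
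$$|D_J(z)-D_J(z')|\le\|J\|\,\|z-z'\|_n.\tag{1.3}$$

### 1.4 Outline of Results

Under the assumptions of Section 2.1, Theorem 2.1 locates all near-minimizers of the dispersion for the scores $\varphi[F_r]$ and for nearby scores. Here $r$ is an explicit function of $F$ and $\kappa$. Theorem 2.2 is the matching local minimax bound, and Theorem 3.1 treats unknown $F$.

The proof develops two remarks in [1]. The first is that the dispersion resembles a negative log likelihood. By (1.2), $e^{-nD_J}$ describes a sample with independent exponential spacings, so its integral can be computed. The second is Huber's advice, quoted there, to treat one parameter at a time. Doing so bounds the increase of this integral under minimization over $\beta$. The bound matches the entropy of the data to first order. A distant minimizer would also have to pass a test on held-out observations, which lowers the bound by an exponential factor. The same test excludes minimizers with large coordinates, and this permits non-normal designs.

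## CHAPTER 2. OPTIMALITY OF JAECKEL'S ESTIMATOR FOR NON-MONOTONE SCORES

### 2.1 Model and Assumptions

**C1:** The entries of $C$ are iid from a fixed law with mean 0, variance 1 and finite fourth moment, and $q/N\to\kappa\in(0,1)$.

**F1:** The vector $e$ is independent of $C$. Its empirical distribution converges weakly, in probability, to a distribution $F$ having a density.

**F2:** The function
$$\Psi(s)=\int_1^s\{t^2I(F_t)-\kappa\}\,\frac{dt}{t},\qquad s>0,$$
has a unique minimizer $r$.

The errors may be fixed, dependent or differently distributed. For each $F$, Assumption F2 holds for all but countably many $\kappa$ (Lemma 2.3). Other local minima of $\Psi$ are allowed. We have $r^2I(F_r)=\kappa$. Our score function is
$$J^*=\varphi[F_r],$$
for which $w^*=f_r\circ F_r^{-1}$ is positive on $(0,1)$ and $\|J^*\|=\sqrt\kappa/r$.

The function $J^*$ is monotone only if $F_r$ is strongly unimodal, which fails for every $t$ distribution. For Cauchy $F$, Stam's inequality shows that $t^2I(F_t)$ is strictly increasing, so F2 holds for every $\kappa$.

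Let $d(\beta)$ be the quadratic Wasserstein distance between $N(0,r^2)$ and the empirical distribution of $\sqrt q\beta_1,\dots,\sqrt q\beta_q$. Then $d$ is 1-Lipschitz and $\big||\beta|-r\big|\le d(\beta)$.

**Theorem 2.1** Assume C1, F1 and F2. For every $\varepsilon>0$ there is $\eta>0$ such that w.h.p. the following holds simultaneously for all score functions $J$ with $\|J-J^*\|\le\eta$, and all $Y'$ differing from $Y$ in at most $\eta N$ coordinates. The function $D_J(Y'-C\beta)$ attains its minimum over $R^q$, and every $\beta$ at which it is within $\eta$ of that minimum satisfies $d(\beta-\beta_0)\le\varepsilon$. §

In particular, every minimizer $\hat\beta$ of $D_{J^*}(Y-C\beta)$ has $|\hat\beta-\beta_0|\to r$. Suppose ties are broken lexicographically after a random relabeling of the columns. Then the coordinates of $\hat\beta-\beta_0$ are exchangeable, so for each $j$
$$\sqrt N(\hat\beta_j-\beta_{0j})\xrightarrow{D}N\big(0,\,1/I(F_r)\big).$$
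This is the Cramér–Rao variance with $F_r$ in place of $F$. By equivariance, a design $CA$ with $A$ invertible gives the same conclusions for $A(\hat\beta-\beta_0)$.

**Theorem 2.2** Assume C1 and F2, and let $F$ have a density. There are distributions $F^{(N)}\to F$ in total variation such that, with errors iid from $F^{(N)}$ and independent of $C$,
$$\sup_T\ \inf_{\beta_0}\ P\{|T-\beta_0|\le r-\varepsilon\}\to0\qquad\text{for every }\varepsilon>0 .$$
The supremum is over all estimators, including those which use $F^{(N)}$. §

These errors satisfy F1. Thus $r$ is the exact minimax error over the error sequences allowed by F1.

### 2.2 Preliminary Results

**Lemma 2.1** The distributions with second moment at most $K$ form a weakly compact set, on which $D_J$ is continuous. §

**Proof** Compactness is standard. Along a weakly convergent sequence, the quantile functions converge a.e. and are bounded in $L^2$. Hence they converge weakly in $L^2$. §

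Call $x,x'\in R^N$ *$\eta$-close* if $|x_i-x_i'|\le\eta$ for all but at most $\eta N$ indices.

**Lemma 2.2** For each $\zeta>0$ there is $\eta>0$ with the following property. If $x,x'$ are $\eta$-close and $J,J'$ are within $\eta$ of $J^*$, then for all $v\in R^N$
$$\big|[D_J(x+v)-D_J(x)]-[D_{J'}(x'+v)-D_{J'}(x')]\big|\le\zeta(1+\|v\|_N).\quad §$$

**Proof** Choose a Lipschitz score function $J_0$ within $\zeta/8$ of $J^*$. By (1.3) and linearity in $J$, replacing $J$ and $J'$ by $J_0$ costs at most $(\zeta/4+2\eta)\|v\|_N$. Removing the differences $|x_i-x_i'|\le\eta$ costs at most $2\eta\|J_0\|$. So suppose $x$ and $x'$ agree outside $\eta N$ indices.

By continuity we may take the $v_i$ distinct. Then $x+tv$ and $x'+tv$ have no ties, except at finitely many $t$. At an index where they agree, their ranks differ by at most $\eta N$. The derivatives in $t$ of the two dispersions therefore differ by at most
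$$\big(\eta\,\mathrm{Lip}(J_0)+2\sqrt\eta\,\sup|J_0|\big)\|v\|_N .$$
Integrate over $0\le t\le1$ and take $\eta$ small. §

For large $k$, let $F^k$ be $F$ conditioned on $[-k,k]$ and then convolved with $N(0,k^{-2})$. Let $\sigma_k^2$ be its second moment, and put $J_k=\varphi[F^k_r]$. Since $F$ has a density, $F^k\to F$ in total variation. Define
$$Q(s;k,\kappa,\tau)=h(F^k_s)-\kappa\log s+\frac{\kappa s^2}{2\tau^2}.$$

**Lemma 2.3**

(i) If $G^k\to G$ weakly and $s_k\to s>0$, then $\varphi[G^k_{s_k}]\to\varphi[G_s]$ in $L^2$.

(ii) F2 holds for all but countably many $\kappa$. For fixed $k$ and $\kappa$, $Q$ has a unique minimizer for all but countably many $\tau$.

(iii) Under F2, if $\kappa_k\to\kappa$ and $\tau_k\to\infty$, all minimizers of $Q(\cdot\,;k,\kappa_k,\tau_k)$ tend to $r$. §

**Proof** (i) The smoothed densities and their derivatives converge locally uniformly, and the quantiles converge. So the scores converge pointwise. If $U\sim G$, the score of $G_s$ at $U+s\xi$ is $E(\xi\mid U+s\xi)/s$. Its fourth moment is at most $3/s^4$, which gives convergence in $L^2$. The same formula gives $s^2I(G_s)\le1$.

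(iii) De Bruijn's identity says $\frac{d}{ds}h(F^k_s)=sI(F^k_s)$. By (i), $Q(s)-h(F^k_1)\to\Psi(s)$ locally uniformly. It remains to confine the minimizers to a compact set.

The quantity $s^2I(F^k_s)$ is the information of $U/s+\xi$ with $U\sim F^k$. By (i) and tightness it tends to 1 as $s\to\infty$, uniformly in $k$. So $Q$ increases beyond a fixed point.

For $s<1$, write $F^k=(1-\kappa/2)A+(\kappa/2)A'$, where the density and second moment of $A$ are bounded uniformly in large $k$. To obtain $A$, normalize $\min(f,M)I_{[-M,M]}$ for a large fixed $M$ and convolve with $N(0,k^{-2})$. The entropy of a mixture of two laws exceeds their average entropy by an amount in $[0,\log2]$. Hence
$$h(F^k_1)-h(F^k_s)\le K+\tfrac\kappa2\{h(A_1')-h(A'_s)\}\le K+\tfrac\kappa2\log(1/s).$$
Thus $Q(s)-h(F_1^k)\ge(\kappa_k-\kappa/2)\log(1/s)-K$, proving (iii).

(ii) These bounds do not use F2, and they show that $\Psi$ and $Q$ tend to infinity at both ends. If $\kappa<\kappa'$, adding the two minimizing inequalities shows that every minimizer of $\Psi$ for $\kappa$ is at most every minimizer for $\kappa'$. Values of $\kappa$ with two minimizers therefore give disjoint open intervals, and so are countable. The same argument applies to $\tau$. §

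### 2.3 The Result of Barbier et al. and the Lower Bound

The *auxiliary model* is $Y=CB+e^k$. Here $B\sim N(0,\tau^2I/q)$, the errors $e^k$ are iid from $F^k$, and $B,C,e^k$ are independent. Let $p(y\mid C)$ be the density of $Y$ given $C$. Let $m$ be the posterior mean of $B$, and $B'$ a further draw from the posterior.

**Theorem** ([5], Theorems 1 and 2, special version) Assume C1, and suppose that $Q(\cdot\,;k,\kappa,\tau)$ has a unique minimizer $\rho$. Then
$$-N^{-1}E\log p(Y\mid C)\to H:=Q(\rho)+\kappa\log\tau-\kappa/2,\qquad |B^TB'|\to\tau^2-\rho^2.\quad §$$

To obtain this form, note that at overlap $\tau^2-s^2$ and conjugate variable $t\ge0$, the potential of [5] is
$$\tfrac12\{ts^2-\log(1+t\tau^2)\}-h(F^k_s)/\kappa .$$
Its infimum over $t$ is $-\{Q(s)+\kappa\log\tau-\kappa/2\}/\kappa$. The restriction $s\le\tau$ is inactive, since $Q$ increases beyond $\tau$.

We also use the Bai–Yin theorem [4]: under C1 the extreme singular values of $C/\sqrt N$ tend to $1\pm\sqrt\kappa$. So w.h.p. $\|C\|\le3\sqrt N$, and the least squares estimate satisfies
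$$|\beta_{LS}-B|\le K_1\sigma_k,\qquad K_1=4/(1-\sqrt\kappa).\tag{2.1}$$

From now on $k$ is large, and $\tau=\tau_k\ge k(1+\sigma_k)$ is chosen so that the minimizer $\rho=\rho_k$ is unique. By Lemma 2.3, $\rho_k\to r$.

**Lemma 2.4** In the auxiliary model:

(i) $|B-m|\to\rho$ and $(B-m)^T(B'-m)\to0$.

If $C$ is normal, then also:

(ii) $-N^{-1}\log p(Y\mid C)\to H$.

(iii) $d(m-B)\to|\rho-r|$ and $\max_j|m_j-B_j|\to0$.

(iv) $D_{J_k}(Y-Cm)$ tends to a constant $t_k$, and $t_k\to1-\kappa$ as $k\to\infty$. §

**Proof** (i) The triples $(B,C,Y)$ and $(B',C,Y)$ have the same law, so (2.1) holds for $B'$ too. Since $|B|\to\tau>2K_1\sigma_k$, we have $B^TB'>0$ w.h.p. Hence $B^TB'\to\tau^2-\rho^2$, and by uniform integrability the convergence holds in $L^1$. Taking conditional expectations gives the same limit for $m^TB$ and $|m|^2$. This proves (i).

(ii) Apply the Efron–Stein inequality to the independent inputs $B$ and $(c_i,e^k_i)$, $i\le N$. Deleting row $i$ changes $\log p$ by $\log p_i(Y_i)$, where $p_i$ is the conditional density of $Y_i$ given $C$ and the other responses. This density is bounded, and
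$$E\,p_i(Y_i)^{-1/2}=E\int\sqrt{p_i}\le\{\pi(1+EY_i^2)\}^{1/2}.$$
So each row contributes $O(1)$ to the variance. Also $E(|\nabla_y\log p|^2\mid C)\le NI(F^k)$. By the normal Poincaré inequality, $B$ contributes at most $(\tau^2/q)E\|C\|^2NI(F^k)=O(N)$. Thus the variance of $\log p$ is $O(N)$.

(iii) The law of $m-B$ is rotation invariant, and its length tends to $\rho$.

(iv) We use the cavity method (cf. [19]). Delete rows 1 and 2. Let $m^\circ$ be the resulting posterior mean, and let $\langle\cdot\rangle$ average $\sigma=\beta-m^\circ$ over the resulting posterior. Put $\omega_i=Y_i-c_i^Tm^\circ$. By (i), $\omega_1$ and $\omega_2$ are asymptotically independent with law $F^k_\rho$. If $g$ is the density of $F^k$, the residual $z_1=Y_1-c_1^Tm$ is
$$z_1=\frac{\langle(\omega_1-c_1^T\sigma)\,g(\omega_1-c_1^T\sigma)\,g(\omega_2-c_2^T\sigma)\rangle}{\langle g(\omega_1-c_1^T\sigma)\,g(\omega_2-c_2^T\sigma)\rangle}.$$

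Given two draws $\sigma,\sigma'$, the four variables $c_i^T\sigma,c_i^T\sigma'$ are jointly normal, with covariance tending to $\rho^2I$ by (i). Computing two moments shows that
$$\langle\psi(c_1^T\sigma,c_2^T\sigma)\rangle\to E\psi(\rho\xi,\rho\xi')$$
for bounded continuous $\psi$. The functions $g(x)$ and $xg(x)$ are bounded and Lipschitz. So the numerator and denominator converge uniformly for $(\omega_1,\omega_2)$ in compact sets, and the limit of the denominator is positive. Therefore
$$z_i=\omega_i+\rho^2(g_\rho'/g_\rho)(\omega_i)+o_p(1),\qquad i=1,2.$$

The map on the right is $x\mapsto E(U\mid U+\rho\xi=x)$ with $U\sim F^k$, which is increasing. By exchangeability, the empirical distribution of the residuals tends to the law with quantile function $(F^k_\rho)^{-1}-\rho^2\varphi[F_\rho^k]$. Their second moment is bounded w.h.p., so Lemma 2.1 gives
$$t_k=\int J_k\,(F^k_\rho)^{-1}-\rho^2\int J_k\,\varphi[F^k_\rho].$$
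Integration by parts gives $\int J_k(F^k_r)^{-1}=1$, and the first integral is within $\|J_k\||\rho-r|$ of this. By Lemma 2.3 the subtracted term tends to $r^2I(F_r)=\kappa$. §

**Proof of Theorem 2.2** In the auxiliary model let $a=P\{|T-B|\le\rho-\varepsilon\}$, where $0<\varepsilon<\rho$. By Jensen's inequality, $l$ posterior draws $B^1,\dots,B^l$ all lie within $\rho-\varepsilon$ of $T$ with probability at least $a^l$. But by Lemma 2.4(i),
$$\sum_i|B^i-T|^2\ge l^{-1}\sum_{i<j}|B^i-B^j|^2\to(l-1)\rho^2 .$$
For large $l$ this limit exceeds $l(\rho-\varepsilon)^2$. So $a\to0$, uniformly in $T$. The infimum over $\beta_0$ is at most the average over $B$. Now take $\varepsilon=1/k$ and $F^{(N)}=F^{k}$, with $k=k(N)\to\infty$ slowly enough. §

### 2.4 Two Inequalities

In this section $L$ is a $\lambda$-Lipschitz function on $R^n$, and $X$ is a normal $n\times q$ matrix. The first inequality repeats the argument behind Cauchy's projection formula once for each column.

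**Lemma 2.5** For $\nu>0$,
$$E\int\sup_\beta e^{-L(y-X\beta)-\nu^2|\beta|^2/2}\,dy\le\Big(1+\frac{\lambda^2}{\nu^2}\Big)^{q/2}\int e^{-L}.\quad §$$

**Proof** Let $q=1$, and call the column $x$. The function $t\mapsto e^{-L(y-tx)-\nu^2t^2/2}$ vanishes at $\pm\infty$, so its supremum is at most half its total variation. After integrating over $y$ and translating, the left side is at most
$$\tfrac12\int e^{-L(y)}\,E\int|x^T\nabla L(y)-\nu^2t|\,e^{-\nu^2t^2/2}\,dt\,dy .$$
Regard $t$ as $N(0,\nu^{-2})$. The variable inside the absolute value is then centered normal with variance at most $\lambda^2+\nu^2$. This gives the factor
$$\frac12\cdot\frac{\sqrt{2\pi}}{\nu}\cdot\sqrt{\frac2\pi}\,\sqrt{\lambda^2+\nu^2}=\sqrt{1+\lambda^2/\nu^2}.$$
The function $y\mapsto\inf_t\{L(y-tx)+\nu^2t^2/2\}$ is again $\lambda$-Lipschitz and is independent of the other columns. Induction on $q$ finishes the proof. §

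The second inequality uses Gordon's comparison theorem in exponential form, a device due to Stojnic [18].

**Lemma 2.6** Let $V$ be positive and continuous on $R^q$. For $s>0$, $m\in R^q$ and $y\in R^n$,
$$E\max_{|\sigma|=s}V(m+\sigma)e^{-L(y-X\sigma)}\le Ee^{-L(y+s\xi)}\cdot\Big(\frac{\lambda^2}{2\pi}\Big)^{q/2}\int\sup_\beta V(\beta)e^{-\lambda^2|\beta-a|^2/2}\,da.\quad §$$

**Proof** We have $L(x)=\min_z\max_{|u|=\lambda}\{L(z)+u^T(x-z)\}$. On $|\sigma|=s$, $|u|=\lambda$, consider the normal processes
$$-u^TX\sigma+\lambda s\xi_0\qquad\text{and}\qquad s\,u^T\xi-\lambda\sigma^T\xi'.$$
The covariance of the first exceeds that of the second by $(\lambda^2-u^Tu')(s^2-\sigma^T\sigma')$. This is nonnegative, and vanishes when $\sigma=\sigma'$.

Add $L(z)+u^T(y-z)-\log V(m+\sigma)$ to both. Under these covariance relations, Gordon's theorem [10] says that $\min_{\sigma,z}\max_u$ is stochastically larger for the first process. (Apply it with $z$ in a ball, and let the ball grow.) Taking expectations of negative exponentials,
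$$e^{\lambda^2s^2/2}\,E\max_\sigma V(m+\sigma)e^{-L(y-X\sigma)}\le Ee^{-L(y+s\xi)}\;E\max_\sigma V(m+\sigma)e^{\lambda\sigma^T\xi'}.$$
Write the last expectation as an integral, complete the square, and substitute $\xi'=\lambda(a-m)$. §

### 2.5 Normal Designs with a Few Non-Normal Columns

On $R^n$ put
$$L(z)=nD_{J_k}(z)+|\bar z|,\qquad Z=\int e^{-L},$$
where $\bar z$ is the mean of the coordinates. This function has Lipschitz constant $\lambda=\sqrt n\|J_k\|+n^{-1/2}$. For a fixed $\theta>0$ define
$$\chi(z)=\Big|n^{-1}\sum_je^{i\theta z_j}\Big|,\qquad\chi_0=\Big|\int e^{i\theta x}\,dF_r(x)\Big|.$$

**Lemma 2.7** (i) $n^{-1}\log Z\to h(F^k_r)-1$ as $n\to\infty$.

(ii) Let $x$ have density $e^{-L}/Z$. For each $\zeta>0$ there is $c>0$, not depending on $k$, such that $P\{\chi(x)>\chi_0+\zeta\}\le e^{-cn}$ for all large $k$ and $n$. §

**Proof** Let $w_k=f^k_r\circ(F^k_r)^{-1}$. On each of the $n!$ ordered cones, take the mean and the spacings as coordinates. The Jacobian is 1. By (1.2), the spacings of $x$ are independent exponentials with means $1/\{nw_k(i/n)\}$, as in [16], and
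$$Z=2\,n!\prod_{i<n}\{nw_k(i/n)\}^{-1}.$$
The law $F^k_r$ is a bounded location mixture of one normal law. Since the normal hazard rate is increasing, $w_k(u)$ is at least a positive multiple of $\min(u,1-u)$. It is also bounded above. So the Riemann sums of $-\log w_k$ converge to $-\int\log w_k=h(F^k_r)$, proving (i).

The statistic $\chi$ is translation invariant and weakly continuous in the empirical distribution. Hence there are $M$ and $\zeta'>0$ with the following property. If each gap between consecutive sample quantiles of orders $1/M,\dots,(M-1)/M$ is within $\zeta'$ of the corresponding gap of $F_r$, then $\chi(x)\le\chi_0+\zeta$.

The gaps of $F_r$ are integrals of $1/w^*$. Now $w_k\to w^*$ uniformly, and $w^*$ is bounded below on compact subsets of $(0,1)$. So for large $k$ and $n$ each sample gap has mean within $\zeta'/2$ of its target. It is a sum of independent exponentials with means at most $K/n$, where $K$ does not depend on $k$. Bernstein's inequality gives (ii). §

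For a vector $b$ of any fixed finite length, let $v(b)\in R^N$ have iid coordinates distributed as $\sum_jb_jc_{1j}$. It represents the contribution of a few non-normal columns. Its coordinates have variance $|b|^2$ and fourth moment at most $K|b|^4$.

**Lemma 2.8** Given $\varepsilon,R>0$, there are $\gamma>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $|b|\le R$. Let $e^k$, $v=v(b)$ and the normal $N\times q$ matrix $X$ be independent. Then w.h.p.
$$\min\{D_{J_k}(e^k-v-X\beta):\ |\beta|\le R,\ |b|+d(\beta)\ge3\varepsilon\}\ \ge\ 1-\kappa+\gamma.\quad §\tag{2.2}$$

**Proof** We break the proof into four parts.

*(a) Choice of constants.* Take $\theta<1/\varepsilon$ so small that $\chi_0\ge\frac12$ and, whenever $|b|\le R$, the characteristic function of a coordinate of $v$ has modulus at most $1-\theta^2|b|^2/4$ at $\theta$. Put
$$c_0=\theta^2\varepsilon^2/4,\qquad A=\{\omega:\chi(\omega)\ge\chi_0-c_0/8\}.$$

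Call $s>0$ *admissible* if $s\ge\varepsilon$ or $|b|\ge\varepsilon$. For such $s$, the characteristic function of a coordinate of $v-s\xi$ has modulus at most $1-c_0$ at $\theta$. Work in dimension $n$, with $x$ as in Lemma 2.7 and independent of $v$. By Hoeffding's inequality and Lemma 2.7(ii), outside an exponentially small event,
$$\chi(x+v-s\xi)\le(1-c_0)(\chi_0+c_0/8)+c_0/8\le\chi_0-c_0/4 .$$
So for large $k$ and $n$,
$$P\{x+v-s\xi\in A\}\le e^{-cn},\tag{2.3}$$
with $c>0$ independent of $k$, $b$ and admissible $s$.

By Lemma 2.3(iii), we can fix $\delta\in(0,1-\kappa)$ so that for large $k$ and $\tau\ge k$, every minimizer $\rho'$ of $Q(\cdot\,;k,\kappa/(1-\delta),\tau)$ satisfies
$$|\rho'-r|<\varepsilon,\qquad\Big|\int e^{i\theta x}dF^k_{\rho'}\Big|>\chi_0-c_0/8.\tag{2.4}$$
Choose $\tau_k$ so that the minimizer is unique at both ratios $\kappa$ and $\kappa/(1-\delta)$. Set $\gamma=c\delta/4$.

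*(b) A typical event.* Introduce $B$ and $Y=XB+e^k$ as in the auxiliary model. Split the rows into blocks of sizes $N_1$ and $N_2=\lfloor\delta N\rfloor$. Subscripts 1 and 2 now refer to the blocks.

Let $m_1$ and $\beta_{LS}$ be the posterior mean and the least squares estimate from block 1, regarded as functions of $(X_1,y_1)$. Put $R_k=\tau_k+1+K_1\sigma_k$, with $K_1$ computed for block 1. Then $R_k/\tau_k\to1$. Let
$$\Omega=\{y:\ |\beta_{LS}|\le R_k,\ \ y_2-X_2m_1\in A\}.$$
Given $B$ and block 1, the coordinates of $Y_2-X_2m_1$ are iid from $F^k_{|B-m_1|}$. By (2.1), (2.4) and Lemma 2.4, w.h.p.
$$Y\in\Omega,\qquad p(Y\mid X)\le e^{-N(H-\gamma/2)},\qquad d(m_1-B)\le\varepsilon.\tag{2.5}$$

*(c) The main estimate.* For admissible $s$ define
$$\Phi_s(y)=\max_{|\beta-m_1|=s}\exp\{-L_1(y_1-v_1-X_1\beta)-L_2(y_2-v_2-X_2\beta)\}.$$
We claim that, with expectation over $X$ and $v$,
$$E\int_\Omega\Phi_s\,dy\le e^{-cN_2}Z_1Z_2\Big(\frac{\lambda_1^2+\lambda_2^2}{2\pi}\Big)^{q/2}\mathrm{vol}\{a\in R^q:|a|\le R_k\}.\tag{2.6}$$

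Fix $X_1,y_1,v$ and substitute $\omega=y_2-X_2m_1$. Apply Lemma 2.6 to $X_2$, with $V(\beta)=e^{-L_1(y_1-v_1-X_1\beta)}$. The first factor, integrated over $\omega\in A$ and averaged over $v_2$, equals $Z_2P\{x+v_2-s\xi\in A\}$. By (2.3) this is at most $Z_2e^{-cN_2}$.

The second factor no longer involves $m_1$. It equals
$$\Big(\frac{\lambda_2^2}{2\pi}\Big)^{q/2}\int u(y_1-v_1-X_1a)\,da,\qquad u(y)=\sup_\beta e^{-L_1(y-X_1\beta)-\lambda_2^2|\beta|^2/2}.$$
Integrate over $\{y_1:|\beta_{LS}|\le R_k\}$ and substitute $y'=y_1-X_1a$. Since $\beta_{LS}(y_1)=\beta_{LS}(y')+a$, the double integral is the volume of the ball times $\int u$. Lemma 2.5 with $\nu=\lambda_2$ now gives (2.6).

The ball has volume at most $(2\pi eR_k^2/q)^{q/2}$, and $\lambda_1^2+\lambda_2^2=N\|J_k\|^2+O(1)$. By Lemma 2.7(i), $N^{-1}$ times the logarithm of the right side of (2.6) has upper limit at most
$$-c\delta+h(F_r^k)-1+\frac\kappa2+\kappa\log R_k+\kappa\log\frac{\|J_k\|}{\sqrt\kappa}.\tag{2.7}$$

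Write $o_k(1)$ for terms tending to 0 as $k\to\infty$. We have $\|J_k\|/\sqrt\kappa\to1/r$. Since $\rho_k\to r$ and $0\le\frac{d}{ds}h(F^k_s)\le1/s$,
$$H=h(F^k_r)-\kappa\log r+\kappa\log\tau_k-\kappa/2+o_k(1).$$
Hence (2.7) equals $H-(1-\kappa)-4\gamma+o_k(1)$.

By Markov's inequality, the probability that (2.5) holds and $\Phi_s(Y)\ge e^{-N(1-\kappa+3\gamma)}$ is at most
$$e^{N(1-\kappa+3\gamma)}\,e^{-N(H-\gamma/2)}\,E\int_\Omega\Phi_s\,dy\le\exp N\{-\gamma/2+o_k(1)+o(1)\}.$$
This tends to 0 for $k\ge k_0$, where $k_0$ does not depend on $b$ or $s$.

*(d) Conclusion.* Apply (c) on a fine finite grid of admissible $s\le R+r+\varepsilon$. On $\|X\|\le3\sqrt N$ the exponent in $\Phi_s$ is $KN$-Lipschitz in $\beta$.

Let $\beta$ be feasible in (2.2), and put $z=e^k-v-X\beta=Y-v-X(B+\beta)$. Either $|b|\ge\varepsilon$, or $d(\beta)\ge2\varepsilon$. In the second case (2.5) gives $|B+\beta-m_1|\ge\varepsilon$. In both cases $|B+\beta-m_1|\le R+r+\varepsilon$. So w.h.p., for all feasible $\beta$,
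$$L_1(z_1)+L_2(z_2)\ge N(1-\kappa+2\gamma).\tag{2.8}$$

Now let $\beta$ be the lexicographically first minimizer in (2.2). (If no $\beta$ is feasible there is nothing to prove.) It is unchanged by permuting the rows, so $z$ is exchangeable. The empirical distributions of $z_1$ and $z_2$ therefore differ from that of $z$ by $o_p(1)$ in the supremum norm. All three have bounded second moments w.h.p. By Lemma 2.1, the left side of (2.8) is $ND_{J_k}(z)+o_p(N)$. §

### 2.6 General Designs

The next lemma uses Lindeberg's method on a smoothed minimum, as in [9] and [14]. The large coordinates of $\beta$, for which that method fails, are kept apart in $v(b)$.

**Lemma 2.9** Assume C1, and fix $J$ and $R$. Let $e$ have iid coordinates from a fixed law with finite variance, possibly degenerate. Let $e$, $C$, $v(b)$ and the normal matrix $X$ be independent.

(i) Let $\Gamma$ be a 1-Lipschitz function on $R^q$. Suppose that for each fixed $b$ with $|b|\le R$, w.h.p.
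$$\min\{D_J(e-v(b)-X\beta):|\beta|\le R,\ |b|+\Gamma(\beta)\ge a\}\ge t .$$
Then for $a'>a$ and $t'<t$, w.h.p.
$$\min\{D_J(e-C\beta):|\beta|\le R,\ \Gamma(\beta)\ge a'\}\ge t'.$$

(ii) Suppose a random vector $\beta^*$ has $\max_j|\beta^*_j|\to0$, and that w.h.p. $|\beta^*|\le R$ and $D_J(e-X\beta^*)\le t$. Then for $t'>t$, w.h.p. $\min_{|\beta|\le R}D_J(e-C\beta)\le t'$. §

**Proof** Fix a small $\zeta>0$. W.h.p. all residual vectors below have $\|z\|_N\le K_0=(Ee_1^2)^{1/2}+1+6R$. By Lemma 2.1 and the Stone–Weierstrass theorem, $D_J$ is within $\zeta$ on this set of a function $D^\circ$ which is a polynomial in finitely many averages $N^{-1}\sum_ig(z_i)$, each $g$ a sine or cosine.

The function $D^\circ$ is bounded. An arbitrary change in one coordinate changes it by at most $K/N$. Its first three derivatives in one coordinate are also at most $K/N$.

Let $\mathcal N$ be a set of at most $(1+2R/\zeta)^q$ vectors with $|\beta|\le R$ and $\max|\beta_j|\le\eta$, all vanishing on an index set $S$. Let $x$ be a random vector independent of $X$ and of the columns of $C$ outside $S$. Put
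$$M(C)=\min_{\beta\in\mathcal N}D^\circ(x-C\beta).$$
We claim that if $\eta$ is small, depending on $\zeta$ but not on $N$, $\mathcal N$ or $x$, then
$$|EM(C)-EM(X)|\le3\zeta.\tag{2.9}$$

For a large constant $\Lambda$, $M$ is within $\zeta$ of
$$-(\Lambda N)^{-1}\log\sum_{\beta\in\mathcal N}e^{-\Lambda ND^\circ(x-C\beta)}.$$
The third derivative of this in $c_{ij}$ is at most $KN^{-1}\langle|\beta_j|^3\rangle$, where the average uses weights proportional to the summands. An arbitrary change in row $i$ alters these weights by a bounded factor. So we may use instead the weights $\langle\cdot\rangle_i$ obtained by setting row $i$ of the matrix to zero.

Replace the entries of row $i$ by normal ones, one at a time. The first two moments agree, so by Taylor's formula the expectation changes by at most
$$KN^{-1}E\sum_j\langle|\beta_j|^3\rangle_i\le K\eta R^2/N.$$
Summing over the rows and taking $\eta$ small proves (2.9).

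(i) Put $l=\lceil R^2/\eta^2\rceil$ and take $\zeta<a'-a$. Given a feasible $\beta$, let $S$ index its $l$ largest coordinates in absolute value. Let $\beta^\circ$ be $\beta$ with these set to zero, so that $\max|\beta^\circ_j|\le\eta$. Approximate $\beta_S$ within $\zeta$ by a point $b$ of a fixed finite subset of the ball of radius $R$ in $R^l$. Then $|b|+\Gamma(\beta^\circ)\ge a$.

For each pair $(S,b)$, let $\mathcal N$ be a maximal $\zeta$-separated subset of the vectors $\beta^\circ$ which can arise, and let $x=e-C_Sb$. This $x$ has the law of $e-v(b)$. The hypothesis and the boundedness of $D^\circ$ give $EM(X)\ge t-2\zeta$ for large $N$, uniformly in $(S,b)$.

By (2.9) and the bounded differences inequality over the rows, $M(C)\ge t-6\zeta$ outside an event of exponentially small probability. There are only $O(N^l)$ pairs $(S,b)$, so w.h.p. this holds for all of them. By (1.3), the required minimum is then at least $t-7\zeta-6\|J\|\zeta$.

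(ii) Take $S$ empty, $x=e$, and $\mathcal N$ a maximal $\zeta$-separated subset of $\{|\beta|\le R,\ \max|\beta_j|\le\eta\}$. For large $N$, $EM(X)\le t+2\zeta+3\|J\|\zeta$. Apply (2.9) and bounded differences again. §

**Lemma 2.10** There is $c_1>0$ such that w.h.p. $D_{J^*}(-C\beta)\ge c_1|\beta|$ for all $\beta$. §

**Proof** By homogeneity it is enough to treat $|\beta|=1$. We use Lemma 2.9(i) with $e=0$, $\Gamma(\beta)=|\beta|$, $R=1$, $a=\frac12$ and $a'=1$. We need a positive lower bound for $D_{J^*}(z)$, where $z=-v(b)-X\beta$, which does not depend on $b$.

The centered laws with variance at least $1/16$ and fourth moment at most $K$ form a compact set without point masses. Since $w^*>0$, $D_{J^*}$ is bounded below on it by a positive constant. By (1.3), this settles the case $|\beta|\le\varepsilon'$ for a small fixed $\varepsilon'\le\frac14$.

For $\varepsilon'\le|\beta|\le1$, fix $\kappa<\kappa'<\kappa''<1$ and put $\alpha=(1-\kappa'')/3$. Suppose $D_{J^*}(z)<\ell\min_{[\alpha,1-\alpha]}w^*$. By (1.2), some interval of length $\ell$ contains $\kappa''N$ coordinates of $z$.

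Take a net of these $\beta$ with mesh $\ell\sqrt{\kappa''-\kappa'}/3$ and at most $(K/\ell)^q$ points. If $\|X\|\le3\sqrt N$, then at the nearest net point an interval of length $3\ell$ contains $\kappa'N$ coordinates. Given $v(b)$, the coordinates at a net point are independent with densities at most $1/\varepsilon'$. The total probability is at most
$$(K/\ell)^q\,2^N(6\ell/\varepsilon')^{\kappa'N-1},$$
which tends to 0 for small $\ell$. §

### 2.7 Proof of Theorem 2.1

By invariance take $\beta_0=0$, so that $Y=e$. Write
$$\Delta(\beta)=D_J(Y'-C\beta)-D_J(Y').$$

First we bound the near-minimizers. Let $\eta_0$ be given by Lemma 2.2 for $\zeta=c_1/6$. By F1 there is $M$ such that w.h.p. $e$ is $\eta_0/2$-close to its truncation at $\pm M$. If $\eta\le\eta_0/2$, then Lemmas 2.2 and 2.10 and (1.3) give, w.h.p. and for all allowed $J$ and $Y'$,
$$\Delta(\beta)\ge c_1|\beta|/2-2M\|J^*\|-c_1/6\qquad\text{for all }\beta .$$
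Since $\Delta(0)=0$, the minimum is attained. Every $\beta$ at which $\Delta$ is within 1 of its minimum has $|\beta|\le R$, for a constant $R\ge r+1$.

Let $\gamma$ be given by Lemma 2.8 for $\varepsilon/4$ and $R$. Let $\eta_1$ be given by Lemma 2.2 for $\zeta=\gamma/\{10(1+3R)\}$.

Next we couple $e$ with $e^k$. The rows of $C$ are iid and independent of $e$, so we may permute $e$ at random. Its ranks, with ties broken at random, then form a uniform permutation. Arrange an independent ordered sample from $F^k$ according to these ranks. The result $e^k$ is iid and independent of $C$. Weak convergence implies convergence in measure of quantile functions. So for large $k$, $e$ and $e^k$ are w.h.p. $\eta_1/2$-close.

Fix such a $k\ge k_0$ for which also $\|J_k-J^*\|\le\eta_1$, $\rho_k<R$ and $t_k<1-\kappa+\gamma/8$. Lemmas 2.8 and 2.9(i), with $\Gamma=d$, give w.h.p.
$$\min_{|\beta|\le R,\ d(\beta)\ge\varepsilon}D_{J_k}(e^k-C\beta)\ge1-\kappa+3\gamma/4 .$$
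Lemmas 2.4 and 2.9(ii), with $\beta^*=m-B$, give w.h.p.
$$\min_{|\beta|\le R}D_{J_k}(e^k-C\beta)\le1-\kappa+\gamma/4 .$$

If $\eta\le\eta_1/2$, Lemma 2.2 shows that on $|\beta|\le R$ the function $\Delta$ is within $\gamma/10$ of $D_{J_k}(e^k-C\beta)-D_{J_k}(e^k)$. Hence $\Delta$ exceeds its minimum by at least $3\gamma/10$ wherever $|\beta|\le R$ and $d(\beta)\ge\varepsilon$. Take $\eta=\min(1,\eta_0/2,\eta_1/2,\gamma/4)$. §

## CHAPTER 3. ADAPTING JAECKEL'S ESTIMATOR

### 3.1 The Adaptive Estimator

As in Chapter 3 of [1], we choose among finitely many score functions by estimating an integrated squared density. Here the family grows with $N$ and has non-monotone members.

Fix a dense sequence $J^{(1)},J^{(2)},\dots$ of score functions. Set aside $n=\lfloor\sqrt N\rfloor$ rows at random. For $l\le N$, let $\beta^{(l)}$ minimize the dispersion with scores $J^{(l)}$ on the remaining rows. If there is no minimizer, put $\beta^{(l)}=0$.

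With $\omega_i=Y_i-c_i^T\beta$ on the rows set aside, and $A=\log N$, define
$$U(\beta)=n^{-2}\sum_{i,j}\exp\{-(\omega_i-\omega_j)^2/2A^2\}.$$
The adaptive estimator $\tilde\beta$ is the candidate with the largest value of $U$. The bandwidth $A$ grows so that, to first order, the choice depends on the design law only through its variance.

### 3.2 Asymptotics for the Adaptive Estimator

**Theorem 3.1** Under C1, F1 and F2, for every $\varepsilon>0$ we have $|\tilde\beta-\beta_0|\le r+\varepsilon$ w.h.p. §

**Proof** Put $\sigma=\beta-\beta_0$. Condition on the split, on all the errors, and on the rows not set aside. Let $\hat\psi$ be the empirical characteristic function of the errors set aside, and $\psi_\sigma$ the characteristic function of $c_1^T\sigma$. Then
$$EU=E_\xi|\hat\psi(\xi/A)|^2|\psi_\sigma(\xi/A)|^2+O(1/n).$$
One row changes $U$ by at most $2/n$. So w.h.p. $|U-EU|\le n^{-1/4}$ for all $N$ candidates. Since $A^2n^{-1/4}\to0$, $\tilde\beta$ minimizes over the candidates, up to $o_p(1)$, the function
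$$W(\sigma)=A^2E_\xi|\hat\psi(\xi/A)|^2\{1-|\psi_\sigma(\xi/A)|^2\}.$$

Let $S$ be the difference of two independent copies of $c_1^T\sigma$. Then
$$1-|\psi_\sigma(t)|^2=E(1-\cos tS),\qquad ES^2=2|\sigma|^2,\qquad ES^4\le K|\sigma|^4.$$
By F1 the errors set aside have tight empirical distributions, so $|\hat\psi(u/A)|\to1$ uniformly for bounded $u$. It follows that $W(\sigma)=|\sigma|^2+o_p(1)$ uniformly for bounded $\sigma$.

Restricting the expectation to $|\xi|\le1$ and using the Paley–Zygmund inequality, we also have w.h.p., for all $\sigma$,
$$W(\sigma)\ge c\,E\min(S^2,A^2)\ge c'\min(|\sigma|^2,A^2),\tag{3.1}$$
with positive constants $c,c'$.

The rows not set aside satisfy C1 and F1. By Theorem 2.1, some fixed $l$ has $|\beta^{(l)}-\beta_0|\le r+\varepsilon/2$ w.h.p. Hence
$$W(\tilde\beta-\beta_0)\le(r+\varepsilon/2)^2+o_p(1).$$
By (3.1), $\tilde\beta-\beta_0$ is bounded w.h.p. The expansion of $W$ now gives the result. §

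## CHAPTER 4. FUTURE WORK

### 4.1 Possible Extensions

Theorem 2.1 concerns scores near $J^*$. For an arbitrary non-monotone score function the bound (2.6) need not be sharp, and we have not determined the limiting error. We have also not treated the countably many ratios at which F2 fails, or nonrandom designs.

The lower bound is local minimax: it uses error laws tending to $F$. We have not proved it for errors known to be iid from $F$ itself.

Finally, the theorems describe global minimizers but give no efficient way to compute them. When $\Psi$ has several local minima, the discussion of hard phases in [5] suggests that there may be none. When it has only one, as for Cauchy errors, it would be useful to know whether descent on the dispersion succeeds.
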